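# A short proof of the convergence rates of the strictly contractive Peaceman–Rachford splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Liu, Wang, and Yuan proved that the Peaceman–Rachford splitting method (PRSM) for two-block convex programming becomes strictly contractive when both multiplier updates are damped by a factor $\alpha\in(0,1)$. When the Lagrangian has a saddle point, this gives a nonergodic $O(1/t)$ bound on the squared length of the $t$th step, measured in a fixed seminorm. We give a short, self-contained proof of their theorem. An iteration consists of two half-steps of the same form, and a two-line identity shows that each half-step decreases the same sum of two squares. Strict contraction and monotonicity of the step lengths are then two cases of one inequality. The identity also gives their ergodic $O(1/t)$ estimate for $\alpha\in(0,1]$. Both rates hold for every sequence satisfying the scheme and need no rank or smoothness assumption.

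**Key words.** convex programming, Peaceman–Rachford splitting method, symmetric ADMM, contraction, convergence rate

**AMS subject classifications.** 90C25, 90C30

## 1. Introduction

This note concerns the two-block convex program

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}. \tag{1.1}$$

The data are closed convex sets $\mathcal X\subset\mathbb R^{n_1}$ and $\mathcal Y\subset\mathbb R^{n_2}$, convex functions $\theta_1:\mathcal X\to\mathbb R$ and $\theta_2:\mathcal Y\to\mathbb R$, matrices $A\in\mathbb R^{m\times n_1}$ and $B\in\mathbb R^{m\times n_2}$, and a vector $b\in\mathbb R^m$. For $\beta>0$, the augmented Lagrangian is

$$\mathcal L_\beta(x,y,\lambda)=\theta_1(x)+\theta_2(y)-\lambda^T(Ax+By-b)+\tfrac\beta2\|Ax+By-b\|^2 .$$

We study the scheme

$$\begin{cases}
x^{k+1}\in\arg\min\{\mathcal L_\beta(x,y^k,\lambda^k)\mid x\in\mathcal X\},\\
\lambda^{k+\frac12}=\lambda^k-\alpha\beta(Ax^{k+1}+By^k-b),\\
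y^{k+1}\in\arg\min\{\mathcal L_\beta(x^{k+1},y,\lambda^{k+\frac12})\mid y\in\mathcal Y\},\\
\lambda^{k+1}=\lambda^{k+\frac12}-\alpha\beta(Ax^{k+1}+By^{k+1}-b).
\end{cases}\tag{1.2}$$

For $\alpha=1$ this is the PRSM [10, 12] applied to the dual of (1.1), as derived by Gabay [3]; it need not converge. If, in addition, the first multiplier update is omitted, it becomes the alternating direction method of multipliers (ADMM). For $\alpha\in(0,1)$, (1.2) is the strictly contractive PRSM of He, Liu, Wang, and Yuan [5].

Write $v^k=(y^k,\lambda^k)$, and let $v^*=(y^*,\lambda^*)$ come from a saddle point of the Lagrangian. The main result of [5], its Theorem 5.4, is that for $\alpha\in(0,1)$,

$$\|v^t-v^{t+1}\|_H^2\le\frac{2(1+\alpha)}{(1-\alpha)(t+1)}\|v^0-v^*\|_H^2,
\qquad
H=\frac12\begin{pmatrix}(2-\alpha)\beta B^TB&-B^T\\-B&\frac1{\alpha\beta}I_m\end{pmatrix}. \tag{1.3}$$

The proof in [5] rewrites a whole iteration as a prediction, governed by a nonsymmetric matrix $Q$, followed by a correction with a matrix $M$. Contraction is obtained from $HM=Q$ and a comparison of $Q^T+Q-M^THM$ with $M^THM$. Two further lemmas and a theorem show that the step lengths are nonincreasing.

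The most streamlined account of the contraction argument that we know is the framework of He and Yuan [9]. It still requires deriving $Q$ and $M$ and verifying the matrix conditions. Gu, Jiang, and Han [4] and He, Ma, and Yuan [6] allow different factors in the two multiplier updates, and they too assemble an inequality for the whole iteration. The analysis in [4] improves the contraction constant of [5]. Xue [13] treats such matrix-relaxed iterations through nonexpansiveness in a suitable metric.

Short proofs are available for some neighboring methods. Lu and Yang [11] obtain the ergodic rate of ADMM, established in [7], from a proximal point representation. The generalized ADMM of Eckstein and Bertsekas [2] comes from averaging the Peaceman–Rachford operator, so the theory of Krasnosel'skiĭ–Mann iterations applies to it; see Davis and Yin [1]. That method differs from (1.2): with relaxation parameter $\rho$, its two multiplier updates have factors $\rho-1$ and $1$.

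Our proof treats half an iteration at a time. The first half of (1.2) takes $(By^k,\lambda^k)$ to $(Ax^{k+1}-b,\lambda^{k+\frac12})$. The second takes this pair to $(By^{k+1},\lambda^{k+1})$ by a rule of the same form. We evaluate the quadratic form behind $H$ at the intermediate pair as well, and then one identity (Lemma 2.1) handles both halves. This removes the prediction and correction matrices and the matrix inequalities. Applying the identity to the difference of two runs also removes the separate proof of monotonicity. The proof of (1.3) consists of Lemma 2.1, Theorem 3.2, and the summation in Theorem 5.1, and it gives $2$ in place of $2(1+\alpha)$.

The contribution is this half-step argument; the rates themselves are known. The matrix $H$ is taken from [5]. For $\alpha=1$, Lemma 2.1 reduces to the classical computation showing that a reflected resolvent is nonexpansive, as used by Lions and Mercier [10]. Comparing a sequence with a fixed point and with its own shift is the standard way to bound the steps of an averaged iteration; see [1], and [8] for ADMM.

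Section 2 fixes notation and proves the identity, and section 3 derives the contraction inequality. The ergodic and nonergodic rates follow in sections 4 and 5, which are independent of each other. Section 6 concludes.

## 2. Preliminaries

Throughout, $\alpha\in(0,1]$. A *run* is any infinite sequence satisfying (1.2), started from a point $v^0\in\mathcal V:=\mathcal Y\times\mathbb R^m$. Where a subproblem has several minimizers, any of them may be chosen.

### 2.1. Variational reformulation of (1.1)

As in [5], put $u=(x,y)$, $v=(y,\lambda)$, $w=(x,y,\lambda)$, $\Omega=\mathcal X\times\mathcal Y\times\mathbb R^m$, and

$$\theta(u)=\theta_1(x)+\theta_2(y),\qquad F(w)=(-A^T\lambda,\,-B^T\lambda,\,Ax+By-b).$$

Let $\Omega^*$ be the set of $w^*\in\Omega$ such that $\theta(u)-\theta(u^*)+(w-w^*)^TF(w^*)\ge0$ for all $w\in\Omega$. Varying one block of $w$ at a time shows that this condition is equivalent to

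$$\begin{aligned}
\theta_1(x)-\theta_1(x^*)&\ge(\lambda^*)^TA(x-x^*)&&\forall x\in\mathcal X,\\
\theta_2(y)-\theta_2(y^*)&\ge(\lambda^*)^TB(y-y^*)&&\forall y\in\mathcal Y,\\
Ax^*+By^*&=b .
\end{aligned}\tag{2.1}$$

Thus $\Omega^*$ is the set of saddle points of the Lagrangian. We write $\mathcal V^*=\{(y^*,\lambda^*)\mid w^*\in\Omega^*\}$.

For $w^*\in\Omega^*$, the constant sequence $w^k=w^*$ is a run. Indeed, by (2.1), $x^*$ and $y^*$ minimize the unpenalized parts of their subproblems, and they make the penalty and both multiplier increments vanish.

### 2.2. Some notation and an identity

Replace $(A,B,b,\lambda)$ by $(\sqrt\beta A,\sqrt\beta B,\sqrt\beta\,b,\lambda/\sqrt\beta)$ and $\beta$ by $1$. This takes runs to runs and saddle points to saddle points. It preserves $\|v\|_H^2:=v^THv$ and every product $(\tilde w-w)^TF(w)$. **We therefore take $\beta=1$ in all computations.** The theorems hold as stated for every $\beta>0$.

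Completing the square gives

$$\|v\|_H^2=E(By,\lambda),\qquad\text{where}\quad E(q,\ell):=\frac1{2\alpha}\|\ell-\alpha q\|^2+(1-\alpha)\|q\|^2 . \tag{2.2}$$

Hence $\|\cdot\|_H$ is a seminorm, and it is a norm if $\alpha<1$ and $B$ has full column rank. Since $\|r-s\|^2\le2(\|r\|^2+\|s\|^2)$, we also have, for all $r,s\in\mathbb R^m$,

$$E(r-s,\,\alpha r+\alpha s)=2\alpha\|s\|^2+(1-\alpha)\|r-s\|^2\le2\big(\|r\|^2+\|s\|^2\big). \tag{2.3}$$

The following lemma computes the change in $E$ over one half-step.

**Lemma 2.1.** *Let $p,q,\ell\in\mathbb R^m$ and $r=p+q$. Then*

$$E(q,\ell)-E(p,\ell-\alpha r)=2p^T(\ell-r)+(1-\alpha)\|r\|^2. \tag{2.4}$$

*Proof.* Put $\ell'=\ell-\alpha r$, so that $\ell-\alpha q=\ell'+\alpha p$. The left-hand side of (2.4) is

$$\frac{\|\ell'+\alpha p\|^2-\|\ell'-\alpha p\|^2}{2\alpha}+(1-\alpha)\big(\|r-p\|^2-\|p\|^2\big)
=2p^T\ell'+(1-\alpha)\big(\|r\|^2-2p^Tr\big),$$

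and $\ell'-(1-\alpha)r=\ell-r$. ∎

For a full step, take another vector $q'$ and put $s=p+q'$. Apply the lemma again with $(q',p,\ell-\alpha r)$ in place of $(p,q,\ell)$, and add the result to (2.4):

$$E(q,\ell)-E(q',\ell-\alpha r-\alpha s)=2p^T(\ell-r)+2(q')^T(\ell-\alpha r-s)+(1-\alpha)\big(\|r\|^2+\|s\|^2\big). \tag{2.5}$$

## 3. Contraction analysis

For a run, denote the residuals of the two half-steps by

$$r^k=Ax^{k+1}+By^k-b,\qquad s^k=Ax^{k+1}+By^{k+1}-b,$$

so that $\lambda^{k+\frac12}=\lambda^k-\alpha r^k$ and $\lambda^{k+1}=\lambda^k-\alpha r^k-\alpha s^k$. The optimality conditions of the two subproblems are

$$\theta_1(x)-\theta_1(x^{k+1})\ge(\lambda^k-r^k)^TA(x-x^{k+1})\qquad\forall x\in\mathcal X, \tag{3.1a}$$

$$\theta_2(y)-\theta_2(y^{k+1})\ge(\lambda^k-\alpha r^k-s^k)^TB(y-y^{k+1})\qquad\forall y\in\mathcal Y. \tag{3.1b}$$

To obtain (3.1a), compare the subproblem's objective at $x^{k+1}$ and at $x^{k+1}+\tau(x-x^{k+1})$, use the convexity of $\theta_1$, divide by $\tau$, and let $\tau\downarrow0$. The same argument gives (3.1b).

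The next lemma, which is [5, Lemma 3.2], explains why the step length is used to measure accuracy. The rate estimates do not depend on it.

**Lemma 3.1.** *Let $\alpha\in(0,1)$. If a run satisfies $\|v^k-v^{k+1}\|_H=0$, then $w^{k+1}\in\Omega^*$.*

*Proof.* We have $\|v^k-v^{k+1}\|_H^2=E(r^k-s^k,\alpha r^k+\alpha s^k)$, so the equality in (2.3) forces $r^k=s^k=0$. Hence $\lambda^{k+1}=\lambda^k$, and (3.1) together with $s^k=0$ is (2.1) for $w^{k+1}$. ∎

We now compare two arbitrary runs.

**Theorem 3.2.** *Let $\{w^k\}$ and $\{\bar w^k\}$ be runs of (1.2) with the same $\alpha\in(0,1]$ and $\beta>0$, and let $d^k=v^k-\bar v^k$. Then, for every $k\ge0$,*

$$\|d^{k+1}\|_H^2\le\|d^k\|_H^2-\frac{1-\alpha}2\|d^k-d^{k+1}\|_H^2. \tag{3.2}$$

*Proof.* In (2.5) take

$$p=A(x^{k+1}-\bar x^{k+1}),\quad q=B(y^k-\bar y^k),\quad q'=B(y^{k+1}-\bar y^{k+1}),\quad \ell=\lambda^k-\bar\lambda^k .$$

Then $r=r^k-\bar r^k$, $s=s^k-\bar s^k$, and $\ell-\alpha r-\alpha s=\lambda^{k+1}-\bar\lambda^{k+1}$.

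Write (3.1a) for each run, with $x$ equal to the other run's minimizer, and add. The values of $\theta_1$ cancel, leaving $p^T(\ell-r)\ge0$. In the same way, (3.1b) gives $(q')^T(\ell-\alpha r-s)\ge0$. Therefore (2.2) and (2.5) yield

$$\|d^k\|_H^2-\|d^{k+1}\|_H^2\ge(1-\alpha)\big(\|r\|^2+\|s\|^2\big).$$

Since $q-q'=r-s$, (2.3) gives

$$\|d^k-d^{k+1}\|_H^2=E(r-s,\alpha r+\alpha s)\le2\big(\|r\|^2+\|s\|^2\big).$$

These two inequalities prove (3.2). ∎

Taking the second run to be constant at a saddle point, we obtain

$$\|v^{k+1}-v^*\|_H^2\le\|v^k-v^*\|_H^2-\frac{1-\alpha}2\|v^k-v^{k+1}\|_H^2\qquad\forall v^*\in\mathcal V^*. \tag{3.3}$$

This implies the contraction inequality [5, (3.19)], whose coefficient is $\frac{1-\alpha}{2(1+\alpha)}$.

*Remark 3.1.* The same proof recovers the finer constant of [4]. The middle expression in (2.3), which also appears in [4, (2.18)], is a quadratic form in $(r,s)$ with largest eigenvalue

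$$\kappa=1+\sqrt{\alpha^2+(1-\alpha)^2}\le2 .$$

So $(1-\alpha)/2$ may be replaced by $(1-\alpha)/\kappa$ in (3.2) and (3.3). For $\alpha<1$, this is the constant in [4, (3.12)] with equal relaxation factors.

No larger coefficient is valid in general. Take $\mathcal X=\{0\}$, $\mathcal Y=\mathbb R$, $A=B=1$, $b=0$, $\theta_1=\theta_2=0$, and $w^*=0$. For any real $r,s$, the run started at $v^0=(r,\alpha r+s)$ has $x^1=0$, $y^1=s$, $r^0=r$, and $s^0=s$. When it is compared with $w^*$ at $k=0$, both inner products in (2.5) vanish. Choosing $(r,s)$ to be an eigenvector for $\kappa$ gives equality.

## 4. Convergence rate in the ergodic sense

Identity (2.5) can also compare a run with an arbitrary point of $\Omega$. This proves [5, Theorem 4.1] and the extension to $\alpha<1$ noted there.

**Theorem 4.1.** *Let $\{w^k\}$ be a run of (1.2) with $\alpha\in(0,1]$. Define*

$$\tilde w^k=(x^{k+1},\,y^{k+1},\,\lambda^k-\beta r^k),\qquad \tilde w_t=\frac1{t+1}\sum_{k=0}^t\tilde w^k .$$

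*Then, for every integer $t\ge0$, we have $\tilde w_t\in\Omega$ and*

$$\theta(\tilde u_t)-\theta(u)+(\tilde w_t-w)^TF(w)\le\frac{\|v^0-v\|_H^2}{2(t+1)}\qquad\forall w\in\Omega. \tag{4.1}$$

*Proof.* Since $\Omega$ is convex, $\tilde w_t\in\Omega$. Fix $w\in\Omega$, put $e=Ax+By-b$, and in (2.5) take

$$p=A(x^{k+1}-x)+e,\quad q=B(y^k-y),\quad q'=B(y^{k+1}-y),\quad \ell=\lambda^k-\lambda .$$

Then $r=r^k$ and $s=s^k$. Dropping the last term of (2.5) and then using (3.1), we get

$$\begin{aligned}
\tfrac12\big(\|v^k-v\|_H^2-\|v^{k+1}-v\|_H^2\big)
&\ge p^T(\lambda^k-r^k)+(q')^T(\lambda^k-\alpha r^k-s^k)-\lambda^Ts^k\\
&\ge\theta(\tilde u^k)-\theta(u)+e^T\tilde\lambda^k-\lambda^Ts^k\\
&=\theta(\tilde u^k)-\theta(u)+(\tilde w^k-w)^TF(w).
\end{aligned}$$

The last line holds because $(\tilde w^k-w)^TF(w)=-\lambda^T(s^k-e)+(\tilde\lambda^k-\lambda)^Te$. Now average over $k=0,\dots,t$. The left-hand side telescopes, and the right-hand side is convex in $\tilde w^k$, so (4.1) follows. ∎

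## 5. Convergence rate in a nonergodic sense

The main estimate follows from a second use of Theorem 3.2.

**Theorem 5.1.** *Let $\{w^k\}$ be a run of (1.2) with $\alpha\in(0,1)$. Then $\|v^k-v^{k+1}\|_H$ is nonincreasing in $k$. For every $v^*\in\mathcal V^*$ and every integer $t\ge0$,*

$$\|v^t-v^{t+1}\|_H^2\le\frac{2}{(1-\alpha)(t+1)}\|v^0-v^*\|_H^2. \tag{5.1}$$

*In particular, (1.3) holds.*

*Proof.* The shifted sequence $\bar w^k=w^{k+1}$ is also a run. For this choice $d^k=v^k-v^{k+1}$, so (3.2) gives the first assertion. Using it and summing (3.3), we obtain

$$(t+1)\|v^t-v^{t+1}\|_H^2\le\sum_{k=0}^t\|v^k-v^{k+1}\|_H^2\le\frac2{1-\alpha}\|v^0-v^*\|_H^2 .\qquad∎$$

Keeping the last term of (3.2) for the shifted run gives the quantitative monotonicity statement [5, Theorem 5.3] as well.

Finally, we deduce convergence of the iterates when $\|\cdot\|_H$ is a norm and the scheme is defined from every starting point.

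**Corollary 5.2.** *Suppose that $\alpha\in(0,1)$, that $\mathcal V^*\neq\emptyset$, that $B$ has full column rank, and that the subproblems in (1.2) always have minimizers. Then, for every run, $\{v^k\}$ converges to a point of $\mathcal V^*$.*

*Proof.* By (3.3), $\{v^k\}$ is bounded, so a subsequence $\{v^{k_j}\}$ converges to some $\bar v^0\in\mathcal V$. Start a run at $\bar v^0$, and compare it with the tail of the given run that starts at $v^{k_j}$. Theorem 3.2 gives

$$\|v^{k_j+1}-\bar v^1\|_H\le\|v^{k_j}-\bar v^0\|_H\to0 .$$

Since $v^{k_j}-v^{k_j+1}\to0$ by (5.1), it follows that $\bar v^1=\bar v^0$. Lemma 3.1 then shows that $\bar v^0\in\mathcal V^*$. By (3.3), $\|v^k-\bar v^0\|_H$ is nonincreasing. It tends to zero along a subsequence, and hence along the whole sequence. ∎

## 6. Conclusions

The two half-steps of the strictly contractive PRSM obey the same identity (2.4). For the difference of two runs, convexity makes the inner product in that identity nonnegative. Each half-step therefore lowers $E$ by at least $1-\alpha$ times the squared difference of the residuals. Comparing a run with a saddle point gives contraction, and comparing it with its own shift gives monotone step lengths. For $\alpha\in(0,1)$, these two facts prove the nonergodic theorem of [5]. The argument uses the equality of the two relaxation factors, and we make no claim about the larger parameter regions studied in [4, 6].
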